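# The Price of Private Soft Deadlines in Online V2G Auctions with Fast Discharging

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge system in an Emergency Demand Response (EDR) program can meet its energy reduction goals by migrating workload or by buying energy from Electric Vehicles (EVs). In the deadline-aware auction of Wang, Jiao, Zhu, and Zhang, an EV may be kept past its deadline at a penalty that only its owner knows. We ask how much the privacy of these penalties costs. We assume that goals are known in advance, that arrival times and battery contents are observed, and that discharging is fast, meaning that rate and port limits do not bind. Let every unit of energy cost at least 1, and let the marginal migration cost be at most a known $\theta$. Over $T\ge3$ slots, the optimal competitive ratio for social cost is $\Theta(\theta^{1/2})$ if incentives are ignored or deadlines are hard. For truthful mechanisms with private soft deadlines, we prove that it is $\Theta(\min\{\theta^{2/3},\sqrt{\theta T}\})$. The upper bound uses deterministic posted prices and also bounds the payments. The lower bound holds for every randomized online mechanism that is truthful in expectation, even one that releases EVs adaptively and pays at the end. Fixing the discharging slots on arrival, or allowing rate limits to bind, forces a ratio of $\Omega(\theta)$.

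**Index Terms**—Demand response, V2G, soft deadlines, online mechanism design, posted prices, competitive analysis.

## 1 Introduction

During an EDR event, the grid asks a distributed edge system to cut its consumption by a stated amount in each time slot. Moving workload to more efficient edges saves some energy, at a growing cost in delay. Vehicle-to-Grid (V2G) equipment lets the system buy the remainder from parked EVs. Wang et al. [1] organize these purchases as an online auction with soft deadlines. Each bid names a price for the battery's energy, a deadline, and a nondecreasing penalty for leaving late.

Soft deadlines let the operator buy time as well as energy. Keeping an EV a little longer insures against a slot in which no other EV turns up. However, the operator must buy this insurance before learning whether it is needed, from an owner who alone knows its cost. This raises a question: *how much social cost is lost because the penalty functions have to be elicited?* Offline nothing is lost, since the Vickrey–Clarke–Groves mechanism implements the optimum.

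Answering the question online involves three challenges. First, the effect of incentives must be isolated. The mechanism E³DR of [1] fixes all discharging slots of an EV on arrival, and this alone forces a worst-case ratio of the same order as buying nothing. Second, any slot may turn out to need the insurance, so payments must keep rising with the length of the stay. These increments add up and attract owners for whom waiting is very expensive. Third, shortages occur on many time scales, and paying for protection on each of them would make the ratio grow with the horizon.

Existing research does not settle the question. Online price search gives square-root ratios without any scheduling [2], [3]. Soft-deadline auctions come with guarantees for particular mechanisms that commit to schedules [1], [4]. Known gaps between truthful and unrestricted online allocation concern other objectives or restricted classes of mechanisms [5]–[8].

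In this paper, we determine the answer up to constant factors when discharging is fast, goals are known, and arrival times and battery contents are observed. Table 1 states the results, where $\theta$ is the largest marginal migration cost divided by the lowest unit price of energy. The middle row is our main result. Over long horizons, truthfulness costs a factor of $\Theta(\theta^{1/6})$, and this loss disappears when deadlines are hard.

**TABLE 1: Optimal competitive ratios under fast discharging, for $T\ge3$**

| Class of rules | Ratio | Theorems |
|---|---|---|
| Online algorithms without incentive constraints, or truthful mechanisms with hard deadlines | $\Theta(\theta^{1/2})$ | 4, 6 |
| Truthful online mechanisms with private soft deadlines | $\Theta(\min\{\theta^{2/3},\sqrt{\theta T}\})$ | 3, 4, 5 |
| Rules that fix discharging slots on arrival, as in [1] | $\Theta(\theta)$ | 6 |

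For the upper bound, we design a mechanism, STAY, that posts a price for each exit time and leaves the discharging slots open. After an EV chooses, STAY raises the waiting price on the slots that this EV just declined. We show that few EVs can then narrowly miss the same slot. This gives a ratio of $32\theta^{2/3}$ for every horizon, every goal profile, and arbitrary battery sizes.

For the lower bound, we show that an efficient mechanism must keep each EV whose penalty is small at a critical slot. Truthfulness then forces it to keep EVs whose penalties are large, even on inputs where no waiting is needed. Finally, we show that fast discharging cannot simply be dropped: with binding rate limits, every online algorithm has ratio $\Omega(\theta)$.

## 2 System Model and Problem Formulation

### 2.1 System Modeling

**Edge System:** The slots are $[T]=\{1,\dots,T\}$, and all intervals below are sets of slots. The reduction goals $R_t\ge0$ are announced in advance. Write $R(X)=\sum_{t\in X}R_t$ and $D=R([T])$.

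Saving $u\in[0,R_t]$ units by migration in slot $t$ costs $F_t(u)$. The function $F_t$ is convex, has $F_t(0)=0$, and is revealed in slot $t$. In [1], it is the value of the linear program that moves workload between edges. A linear fine for any part of the goal that migration cannot reach may be included in $F_t$.

**Auction with Deadlines:** EV $i$ arrives in slot $t_i$ with $C_i>0$ units of energy, and the operator observes both numbers. Its price $b_i$, deadline $d_i\ge t_i$, and nondecreasing penalty $g_i$ with $g_i(0)=0$ are private. If it wins and exits at the end of slot $e\in[t_i,T]$, its cost is
$$f_i(e)=b_i+g_i\big((e-d_i)^+\big).$$
A deadline is *hard* if $g_i(\tau)=\infty$ for $\tau\ge1$. Rejection is the outcome $\bot$, which counts as earlier than every slot and has $f_i(\bot)=0$. The *window* of an EV with outcome $e_i$ is $W_i=[t_i,e_i]$, which is empty if $e_i=\bot$.

**Price Range:** Money is scaled so that $b_i\ge C_i$ for all bids and all slopes of $F_t$ lie in $[1,\theta]$. The operator knows $\theta$.

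**EV Discharging:** We make the following assumption everywhere except in Theorem 6(c).

**Assumption 1 (Fast discharging).** *In any slot of its window, an EV can deliver any part of its remaining energy.*

Our bounds also hold in the on/off discharging model of [1], with $H$ ports, in two cases. In both, all EVs have the same rate $s$, and all goals and capacities are multiples of $s$. The first case is $R_t\le s$ for all $t$. The second is $C_i=s$ for all $i$ and $R_t\le Hs$ for all $t$. Remark 1 gives the adjustment needed.

### 2.2 Problem Formulation and Algorithmic Goal

**Social Cost Minimization:** The operator chooses outcomes $e_i$, discharges $y_{it}\ge0$, and migration savings $u_t\ge0$:
$$\min\ \sum_i f_i(e_i)+\sum_tF_t(u_t)\tag{1}$$
$$\text{s.t.}\quad \sum_iy_{it}+u_t=R_t\ \ \forall t,\qquad \sum_ty_{it}\le C_i\ \ \forall i,\qquad y_{it}=0\ \text{ for } t\notin W_i.$$
Let $OPT$ be the offline optimum. Every unit of energy costs at least 1, so
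$$D\le OPT.\tag{2}$$
In particular, buying nothing is $\theta$-competitive. The *bill* of the edge system is its total payment to EVs plus its migration cost.

**Control Decisions:** An algorithm is *online* if the amounts $y_{it}$ and the events $\{e_i>t\}$ depend only on its random choices and on the input revealed through slot $t$. It is *prompt* if $e_i$ is already determined in slot $t_i$. It is *rigid* if all amounts $y_{it}$ of EV $i$ are determined then as well. E³DR is rigid.

**Economic Properties:** A mechanism adds payments, which may depend on the whole input. An EV's utility is its payment minus its true cost. A mechanism is *truthful* if, for every fixed remainder of the input, reporting the true $f_i$ maximizes utility. It is *truthful in expectation* if this holds for expected utility over the mechanism's random choices. It is *individually rational* if truthful reporting never gives negative utility.

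**Algorithmic Goal:** An algorithm has competitive ratio $\rho$ if its expected social cost is at most $\rho\cdot OPT$ on every input. We seek the smallest ratio of a truthful online mechanism.

## 3 Online Algorithms Design

### 3.1 Overview

STAY consists of an auction loop (Algorithm 1), a pricing rule run once per bid (Algorithm 2), and a dispatch rule run once per slot (Algorithm 3). It is prompt but not rigid. It has a price scale $\lambda>0$ and a precision $K\ge1$, both of which will be set to $\theta^{1/3}$.

### 3.2 Contracts and Shortage

A *contract* $(W,C)$ is the right to draw $C$ units in total during the interval $W$. For a multiset $S$ of contracts, let $\kappa_S(X)$ be the total capacity of those whose intervals meet $X$. Define the *shortage* of $S$ and the *marginal value* of a new contract by
$$\Delta(S)=\max_{X\subseteq[T]}\{R(X)-\kappa_S(X)\},\qquad m_S(W,C)=\Delta(S)-\Delta\big(S+(W,C)\big).\tag{3}$$
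By the max-flow min-cut theorem, $\Delta(S)$ is the least total goal that a dispatch of $S$ leaves uncovered.

Let $S_i$ be the multiset held when bid $i$ is considered. Put $m_i(e)=m_{S_i}([t_i,e],C_i)$ and $m_i(\bot)=0$.

### 3.3 Online Algorithm for Pricing Exit Times

The *class* $c_i$ of EV $i$ is the power of two, with a possibly negative exponent, such that $C_i\le c_i<2C_i$. Each class $c$ has a memory vector $(v^c_t)_{t\in[T]}$, initially zero, and a base curve
$$\beta_c(a)=\min\{1,(Kc/a)^2\},\qquad \beta_c(0)=1.$$
Using the memory as it stands when EV $i$ arrives, define for $t,e\ge t_i$
$$w_i(t)=\beta_{c_i}\big(R([t_i,t])\big)+v^{c_i}_t,\tag{4}$$
$$p_i(e)=\lambda m_i(e)+\lambda\,\mathbf 1\big[m_i(e)\ge C_i/2\big]\sum_{t=t_i}^{e}R_tw_i(t),\qquad p_i(\bot)=0.\tag{5}$$
The first term of (5) pays for energy, and the second pays for waiting.

A winner is *full* if $m_i(e_i)\ge C_i/2$. The *shadow* $Z_i$ of a full winner is the longest interval $(e_i,e']\subseteq[T]$, possibly empty, such that
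$$\sum_{t\in Z_i}R_tw_i(t)\le c_i.\tag{6}$$
Thus the EV declined an extension through $Z_i$ for which the waiting payment was small. Such an extension might be cheap for the optimum, so STAY offers later EVs more for these slots.

**Algorithm 1: Online Auction Mechanism**

1. Set $S=\emptyset$. For $t=1,\dots,T$, perform steps 2 and 3.
2. Process the bids with $t_i=t$ one at a time by Algorithm 2.
3. Observe $F_t$ and run Algorithm 3.

**Algorithm 2: Exit Time Pricing for EV $i$**

1. Compute the prices (5).
2. Choose $e_i\in\{\bot\}\cup[t_i,T]$ to maximize $p_i(e)-f_i(e)$.
3. If $e_i\ne\bot$, pay $p_i(e_i)$ and add $(W_i,C_i)$ to $S$.
4. If $i$ is a full winner, add $w_i(t)$ to $v_t^{c_i}$ for each $t\in Z_i$, and then multiply the whole vector $v^{c_i}$ by $2^{-1/K}$.

### 3.4 Online Algorithm for Discharging and Migration

Cheap migration is treated as a contract that lasts one slot.

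**Algorithm 3: Dispatch in Slot $t$**

1. Let $z_t$ be the largest $u\in[0,R_t]$ with $F_t(u)\le\lambda u$. Add the migration contract $(\{t\},z_t)$ to $S$.
2. Scan the contracts whose intervals contain $t$ by increasing last slot, breaking ties by order of creation. Draw as much as possible from each until $R_t$ is covered.
3. Cover any remainder by further migration.

## 4 Theoretical Analysis

### 4.1 Correctness and Polynomial-Time Complexity

We begin with standard facts about flows, which go back to Glover [9] and Megiddo [10]. We include proofs for completeness.

**Lemma 1.**

*(a) Step 2 of Algorithm 3 leaves a total of exactly $\Delta(S)$ uncovered, where $S$ is the final multiset.*

*(b) The value $m_S(W,C)$ is nonnegative, nondecreasing in $W$, and nonincreasing in $S$.*

*(c) We have $m_S(W,C)=\min\{C,\mu\}$, where $\mu$ depends only on $S$ and $W$.*

*Proof.* (a) Order the dispatch variables by slot, and within a slot in the scanning order. Take the lexicographically largest optimal dispatch. Suppose it first differs from the greedy dispatch at contract $a$ and slot $t$. Its value there must be the smaller one. Hence $a$ has energy that is unused or used in a slot $t'>t$. Also, part of $R_t$ is uncovered or covered by a contract $a'$ later in the order.

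Move a small amount of this energy of $a$ to this part of $R_t$. If the move both uncovers $t'$ and displaces $a'$, let $a'$ serve $t'$, which lies in its interval. Total coverage does not fall and the dispatch grows lexicographically, a contradiction.

(b) The first two claims follow from (3). For the third, let $S\subseteq S'$ and $a=(W,C)$. Let $X$ attain $\Delta(S+a)$ and let $Y$ attain $\Delta(S')$. Checking one contract at a time gives
$$\kappa_S(X\cup Y)+\kappa_{S'+a}(X\cap Y)\le\kappa_{S+a}(X)+\kappa_{S'}(Y).$$
Since $R(X\cup Y)+R(X\cap Y)=R(X)+R(Y)$, we get $\Delta(S)+\Delta(S'+a)\ge\Delta(S+a)+\Delta(S')$.

(c) Let $\Delta_W$ be the maximum in (3) over sets disjoint from $W$. Then $\Delta(S+(W,C))=\max\{\Delta(S)-C,\Delta_W\}$. Take $\mu=\Delta(S)-\Delta_W$. □

**Theorem 1.** *STAY is a prompt online algorithm and returns a feasible solution of (1). It uses polynomially many arithmetic operations, apart from the migration computations, which are linear programs in the model of [1].*

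*Proof.* Algorithm 2 fixes each outcome on arrival. Algorithm 3 respects all contracts and meets each goal. Pricing a bid needs at most $T+1$ values of $\Delta$, each obtained by simulating the greedy dispatch, and one update of a vector of length $T$. In the model of [1], $z_t$ maximizes $u\le R_t$ over migration plans that save at least $u$ at a delay cost of at most $\lambda u$. This is a linear program. □

### 4.2 Truthfulness and Individual Rationality

**Theorem 2.** *STAY is truthful and individually rational. Under truthful reports, its social cost is at most its bill.*

*Proof.* The prices (5) do not depend on the reported $f_i$, and the utility of EV $i$ depends only on its own outcome and payment. A truthful report selects the best outcome at these prices. Since $\bot$ is available, $p_i(e_i)\ge f_i(e_i)$. Summing this inequality over all EVs proves the last claim. □

### 4.3 Competitive Ratio

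Lemma 2 bounds the payments. Lemma 3 shows that little capacity can narrowly miss any set of slots. Lemma 4 uses this to bound the shortage, and Theorem 3 combines the bounds.

The shortage starts at $D$, never increases, and stays nonnegative. A full winner has $c_i<2C_i\le4m_i(e_i)$. Therefore
$$\sum_im_i(e_i)\le D,\qquad\sum_{i\text{ full}}c_i\le4D.\tag{7}$$

**Lemma 2.** *The total payment is at most $15\lambda KD$.*

*Proof.* The function $\beta_c$ is nonincreasing, so
$$\sum_{t\ge t_i}R_t\,\beta_c\big(R([t_i,t])\big)\le\int_0^\infty\beta_c(a)\,da=2Kc.$$
Let $M=\sum_tR_tv_t^c$. By (6), an update replaces $M$ by at most $2^{-1/K}(M+c)$. Also,
$$\tfrac32K\cdot2^{1/K}\ge\tfrac32K+\tfrac32\ln2\ge\tfrac32K+1.$$
Hence $M\le\frac32Kc$ at all times, by induction. The waiting term in (5) is thus at most $\frac72\lambda Kc_i$, and only full winners receive it. By (7), the total payment is at most $\lambda D+14\lambda KD\le15\lambda KD$. □

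**Definition 1.** *A full winner $i$ narrowly misses $X\subseteq[T]$ if $X$ contains a slot at or after $t_i$, and the first such slot $x$ satisfies $x\in Z_i$ and $w_i(x)<1$.*

**Lemma 3.** *For every $X\subseteq[T]$, the winners that narrowly miss $X$ have total capacity at most $14D/K$.*

*Proof.* Write $X=\{x_1<\dots<x_k\}$, and put $x_0=0$ and $G_j=(x_{j-1},x_j]$. Every EV that narrowly misses $X$ arrives in exactly one $G_j$, and its slot in Definition 1 is then $x_j$.

Fix $j$ and a class $c$. Write $x=x_j$, $\ell=R(G_j)$, and $\beta=\beta_c(\ell)$. Suppose that $N$ full winners of class $c$ arrive in $G_j$, and that $n\ge1$ of them narrowly miss $X$.

We follow the quantity $q=\beta+v_x^c$ during $G_j$. It starts at $\beta$ or more, and only these $N$ winners change it. Each of them has $[t_i,x]\subseteq G_j$, so $w_i(x)\ge q$ on its arrival. Each update multiplies $q$ by at least $2^{-1/K}$. If the winner narrowly misses $X$, then $x\in Z_i$, and the new value of $q$ is
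$$\beta+2^{-1/K}\big(v_x^c+w_i(x)\big)\ge2^{-1/K}\cdot2q.$$
The last of the $n$ narrowly missing winners therefore sees
$$1>w_i(x)\ge2^{\,n-1-N/K}\beta.$$
Moreover $\beta\le w_i(x)<1$, so $c<\ell/K$ and $\beta=(Kc/\ell)^2$. Taking logarithms and multiplying by $c$ gives
$$cn\le\frac{cN}{K}+c\Big(1+2\log_2\frac{\ell}{Kc}\Big).\tag{8}$$

The $r$-th largest power of two below $\ell/K$ lies in $[2^{-r}\ell/K,\ 2^{1-r}\ell/K)$. For fixed $j$, the last terms of (8) therefore sum over classes to at most
$$\frac\ell K\sum_{r\ge1}2^{1-r}(1+2r)=\frac{10\ell}K.$$
The intervals $G_j$ are disjoint, so these terms total at most $10D/K$. By (7), the terms $cN/K$ total at most $4D/K$. The lemma follows because $C_i\le c_i$. □

**Lemma 4.** *The final multiset $S$ satisfies $\Delta(S)\le2\,OPT/\lambda+14D/K$.*

*Proof.* Fix an optimal solution, with exits $e_i^*$, windows $W_i^*$, costs $f_i^*=f_i(e_i^*)$, and migration savings $u_t^*$. Divide its winners into three groups. A winner $i$ of the optimum is

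- *covered* if $e_i\ge e_i^*$;
- *near* if it is a full winner of STAY and $e_i^*\in Z_i$;
- *far* otherwise.

The choice of $e_i$, together with $f_i(e_i)\ge0$, gives
$$f_i^*\ge p_i(e_i^*)-p_i(e_i).\tag{9}$$

**Far EVs:** We claim that every far EV satisfies
$$m_S(W_i^*,C_i)\le2f_i^*/\lambda.\tag{10}$$
The left side is always at most $C_i$. If $i$ is a full winner, then $e_i^*$ lies beyond its shadow. By (5), (6), and (9), $f_i^*>\lambda c_i\ge\lambda C_i$, and (10) follows.

Otherwise $m_i(e_i)<C_i/2$, which includes the case of rejection. Then (9) gives
$$f_i^*\ge\lambda\big(m_i(e_i^*)-m_i(e_i)\big).\tag{11}$$
If $m_i(e_i^*)=C_i$, the right side exceeds $\lambda C_i/2$, and (10) follows again.

If $m_i(e_i^*)<C_i$, Lemma 1(c) gives $m_{S_i}(W_i^*,2C_i)=m_i(e_i^*)$. Since $W_i\subseteq W_i^*$, adding both $(W_i,C_i)$ and $(W_i^*,C_i)$ to $S_i$ reduces the shortage by at most this amount. The first of them reduces it by $m_i(e_i)$, so the second reduces it by at most $m_i(e_i^*)-m_i(e_i)$. Lemma 1(b) and (11) now prove (10).

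**Enlarging the multiset:** Form $S'$ from $S$ by adding $(W_i^*,C_i)$ for each far EV, and $(\{t\},u_t^*)$ for each slot with $u_t^*>z_t$. In such a slot, $u_t^*<F_t(u_t^*)/\lambda$ by the definition of $z_t$. By Lemma 1(b) and (10),
$$\Delta(S)\le\Delta(S')+\frac2\lambda\sum_{i\text{ far}}f_i^*+\frac1\lambda\sum_tF_t(u_t^*).\tag{12}$$

**Near EVs:** Let $Y$ be the set of slots $t$ such that $t\in(e_i,e_i^*]$ and $w_i(t)\ge1$ for some near EV $i$. By (5) and (9),
$$R(Y)\le\sum_{i\text{ near}}\ \sum_{t\in(e_i,e_i^*]}R_tw_i(t)\le\frac1\lambda\sum_{i\text{ near}}f_i^*.\tag{13}$$
Let $X_0$ attain $\Delta(S')$ and put $X=X_0\setminus Y$. Then
$$\Delta(S')\le R(Y)+R(X)-\kappa_{S'}(X).\tag{14}$$
The optimal solution meets the goals of $X$, so
$$R(X)\le\sum_{i:\,W_i^*\cap X\ne\emptyset}C_i+\sum_{t\in X}u_t^*.$$

We match the terms on the right with distinct contracts counted in $\kappa_{S'}(X)$. Each $t\in X$ has a migration contract of capacity at least $u_t^*$. A far EV has its added contract. A covered EV has its own contract, and so does a near EV whose window $W_i$ meets $X$.

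Any unmatched term belongs to a near EV with $W_i\cap X=\emptyset$ and $W_i^*\cap X\ne\emptyset$. The first slot $x$ of $X$ at or after $t_i$ then lies in $(e_i,e_i^*]\subseteq Z_i$. As $x\notin Y$, we have $w_i(x)<1$, so this EV narrowly misses $X$. Lemma 3 gives $R(X)-\kappa_{S'}(X)\le14D/K$. Combining this with (12)–(14) completes the proof. □

**Theorem 3.** *Under Assumption 1, STAY with $\lambda=K=\theta^{1/3}$ has a bill, and hence a social cost, of at most $32\,\theta^{2/3}\,OPT$.*

*Proof.* In slot $t$, let $a_t\le z_t$ be the amount drawn from the migration contract, and let $\delta_t$ be the remainder in step 3 of Algorithm 3. Convexity gives $F_t(a_t)\le\lambda a_t$, so $F_t(a_t+\delta_t)\le\lambda a_t+\theta\delta_t$. By Lemma 1(a), migration costs at most $\lambda D+\theta\Delta(S)$ in total. Lemmas 2 and 4 bound the bill by
$$16\lambda KD+\frac{2\theta}{\lambda}OPT+\frac{14\theta}KD.$$
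Substitute $\lambda=K=\theta^{1/3}$, and apply (2) and Theorem 2. □

Simpler rules suffice for short horizons, and when penalties need not be elicited.

**Theorem 4.** *Under Assumption 1, the following hold.*

*(a) There is a deterministic, prompt, truthful, and individually rational mechanism whose bill is at most $4\sqrt{\theta T}\,OPT$.*

*(b) There is a deterministic prompt algorithm with ratio $3\sqrt\theta$. If all deadlines are hard, it has a truthful and individually rational implementation.*

*Proof.* Both rules keep Algorithm 3.

(a) Replace the sum in (5) by $C_i(e-t_i)$. The proof of Theorem 2 still applies. By (9), every full winner with $e_i^*>e_i$ now has $f_i^*\ge\lambda C_i$. Hence (10) holds for all winners of the optimum that are not covered, and we treat them all as far. The multiset $S'$ can then reproduce the optimal dispatch. So $\Delta(S')=0$, and $\Delta(S)\le2\,OPT/\lambda$ by (12).

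A winner is paid at most $\lambda(2T-1)m_i(e_i)$. The bill is therefore at most $2\lambda TD+2\theta\,OPT/\lambda$. Take $\lambda=\sqrt{\theta/T}$.

(b) Let $e_i$ be the latest exit with $f_i(e)\le\lambda m_i(e)$, or $\bot$ if there is none. The winners cost at most $\lambda D$. If $e_i^*>e_i$, then $m_S(W_i^*,C_i)\le m_i(e_i^*)<f_i^*/\lambda$. Treating all these EVs as far gives $\Delta(S)\le OPT/\lambda$ as above. The social cost is at most $2\lambda D+\theta\,OPT/\lambda$. Take $\lambda=\sqrt\theta$.

With hard deadlines, the posted prices $\lambda m_i(e)$ produce the same outcomes when ties favor later exits. □

**Remark 1.** In the two on/off cases of Section 2.1, choose $z_t$ among multiples of $s$. Algorithm 3 then draws only multiples of $s$, so it respects the rate and port limits. The on/off optimum also migrates multiples of $s$. Hence $u_t^*>z_t$ still implies $F_t(u_t^*)>\lambda u_t^*$, and the proofs are unchanged.

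## 5 Lower Bounds

All inputs in this section have $F_t(u)=\theta u$ and are fixed independently of the algorithm's random choices. They extend to longer horizons by prepending slots with no goal and no bids.

### 5.1 Truthful Mechanisms

**Theorem 5.** *Let $n\ge1$ be an integer with $3n\le T$ and $n^3\le\theta$. Every randomized online mechanism that is truthful in expectation has competitive ratio at least $\sqrt{\theta n}/16$. This holds even if $R_t\in\{0,1\}$, all EVs have $b_i=C_i=1$, and each penalty is linear or a flat late fee. For prompt mechanisms, linear penalties alone suffice.*

*Proof.* Take $T=3n$ and $R_t=1$ for all $t$. Put $\alpha=\sqrt{\theta/n}$, so that $\alpha\ge n$. Suppose that the mechanism has ratio $\rho<\sqrt{\theta n}/16=\theta/(16\alpha)$.

**Bids:** An EV is *firm* if its penalty is $g(\tau)=\theta\tau$. A *filler* for slot $t$ is a firm EV whose arrival and deadline are both $t$.

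For $j\in[n]$, *round $j$* consists of two EVs, $A_j$ and $B_j$, that arrive in slot $2j-1$. The EV $B_j$ is firm with deadline $2j$. We write the possible penalties of $A_j$ as functions of its exit, with value 0 at $\bot$:
$$\phi_k(e)=\alpha\,(e-2n-k)^+\quad(0\le k\le n),\qquad\psi_j(e)=\frac{\alpha n}2\,\mathbf 1[e\ge2j].$$
For the claim about prompt mechanisms, take $\psi_j=\phi_0/2$ instead. In both cases,
$$\phi_n=0,\qquad\psi_j(2j-1)=0,\qquad\phi_0/2\le\psi_j\le\alpha n/2.\tag{15}$$

**Inputs:** We use three kinds of input.

- $I$ contains all $n$ rounds, with penalty $\psi_j$ for $A_j$, and fillers for slots $2n+1,\dots,3n$.
- $I_j(\phi)$ contains the first $j$ rounds of $I$, with the penalty of $A_j$ replaced by $\phi$, and fillers for slots $2j,\dots,3n$.
- $I_{j,k}$, for $0\le k<n$, is $I_j(\phi_k)$ without the filler for slot $x=2n+k+1$.

On $I$, let $A_j$ serve slot $2j-1$, let $B_j$ serve slot $2j$, and let each filler serve its own slot. This shows that $OPT(I)=3n$.

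On $I_{j,k}$, treat the earlier rounds and the fillers in the same way, but let $B_j$ serve slot $2j-1$ and $A_j$ serve slot $x$. This shows that $OPT(I_{j,k})\le3n+\alpha\le4\alpha$.

**Cheap waiting must be bought:** Let $e$ be the outcome of $A_j$ on $I_{j,k}$, and suppose that $e<x$. If some firm EV is kept past its deadline, the social cost is at least $\theta$. Otherwise, the $2j-1$ slots in $[1,2j-2]\cup\{x\}$ can draw only on the $2j-2$ EVs of earlier rounds. At least one unit then comes from migration, and the cost is again at least $\theta$. Hence
$$\Pr[e<x]\le4\alpha\rho/\theta<1/4.$$
The event $\{e\ge x\}$ is determined by the input through slot $x-1$, where $I_{j,k}$ and $I_j(\phi_k)$ agree. Therefore
$$\Pr[e\ge2n+k+1]\ge3/4\quad\text{on } I_j(\phi_k).\tag{16}$$

**Expensive waiting must then be bought too:** Fix $j$. The inputs $I_j(\phi)$ differ only in the report of $A_j$. Let $\mathbb E_\phi$ denote expectation on $I_j(\phi)$, and let $U(\phi)$ be the expected utility of a truthful $A_j$ there. An EV with penalty $\phi'$ could report $\phi$, so
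$$U(\phi')\ge U(\phi)+\mathbb E_\phi[\phi(e)-\phi'(e)].$$
Add these inequalities around the cycle $\phi_0\to\phi_1\to\dots\to\phi_n\to\psi_j\to\phi_0$, as in Rochet's cyclic monotonicity [11]. The utilities cancel, leaving
$$\mathbb E_{\psi_j}[\phi_0-\psi_j]\ge\sum_{k=0}^{n-1}\mathbb E_{\phi_k}[\phi_k-\phi_{k+1}]+\mathbb E_{\phi_n}[\phi_n-\psi_j].$$
We have $\phi_k(e)-\phi_{k+1}(e)=\alpha\,\mathbf 1[e\ge2n+k+1]$. By (16) and (15), the right side is at least $\frac34\alpha n-\frac12\alpha n$. Since $\phi_0-\psi_j\le\psi_j$ by (15),
$$\mathbb E_{\psi_j}[\psi_j(e)]\ge\alpha n/4.\tag{17}$$

**The cost recurs in every round:** The inputs $I$ and $I_j(\psi_j)$ agree through slot $2j-1$, and the value $\psi_j(e)$ is determined by then. For the flat fee, this holds because the fee depends only on the event $\{e>2j-1\}$. For the linear penalty, it holds by promptness.

Thus (17) holds on $I$ for every $j$, and the expected social cost on $I$ is at least $\alpha n^2/4$. It follows that $\rho\ge\alpha n/12=\sqrt{\theta n}/12$, a contradiction. □

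**Corollary 1.** *Under Assumption 1, for $T\ge3$ and $\theta\ge1$, the optimal competitive ratio of truthful online mechanisms is*
$$\Theta\big(\min\{\theta^{2/3},\sqrt{\theta T}\}\big).$$
*This holds both for deterministic mechanisms and for randomized mechanisms that are truthful in expectation.*

*Proof.* Combine Theorems 2, 3, and 4(a) with Theorem 5 for $n=\min\{\lfloor T/3\rfloor,\lfloor\theta^{1/3}\rfloor\}$. □

### 5.2 Bounds That Do Not Use Incentives

Three small examples complete Table 1 and explain Assumption 1. Part (a) adapts the classical price search bound [2], [3]. Part (c) is a discrete version of the obstruction to causal dispatch given by Angeli et al. [12].

**Theorem 6.** *Even with hard deadlines, every randomized online algorithm has competitive ratio at least*

*(a) $\sqrt\theta/4$, if $T\ge2$;*

*(b) $\theta/4$, if it is rigid and $T\ge3$;*

*(c) $\theta/10$, if $T\ge4$ and Assumption 1 is replaced by the rate limit $y_{it}\le1$.*

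*Proof.* Here fillers have hard deadlines and $b=C=1$. All other EVs arrive in slot 1.

(a) Let $R=(1,1)$. One unit-capacity EV has price $\sqrt\theta$ and deadline 1, and another has price 1 and deadline 2. Let $q$ be the probability that the first one discharges. If a filler arrives in slot 2, then $OPT=2$ and the expected cost is at least $q\sqrt\theta$. If none arrives, then $OPT\le2\sqrt\theta$ and the expected cost is at least $(1-q)\theta$. One of the two ratios is at least $\sqrt\theta/4$.

(b) Let $R=(0,1,1)$, and let one EV have $b=C=1$ and deadline 3. Its expected planned discharge is at most $1/2$ in slot 2 or in slot 3. Put a filler in the other of these slots. Then $OPT=2$, and the expected cost is at least $\theta/2$.

(c) Let $R=(1,2,1,1)$. One EV has $b=C=1$ and deadline 2, and another has $b=C=2$ and deadline 4. Let $a$ be the expected discharge of the first EV in slot 1. If fillers arrive in slots 3 and 4, the expected migration in slot 2 is at least $a$. If instead two fillers arrive in slot 2, the expected migration in slots 1, 3, and 4 totals at least $1-a$. Both inputs have $OPT=5$, and one has expected cost at least $\theta/2$. □

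## 6 Related Work

Deadlines have been studied in several auction models. Zhou et al. [4] price soft deadlines for cloud jobs, and Wang et al. [1] introduce the V2G auction from which we take our model. Their guarantee for E³DR is stated in other parameters and allows binding rate and port limits. In terms of $\theta$, Theorem 6(b) applies to it. Hajiaghayi et al. [13] and Gerding et al. [14] design truthful online mechanisms for agents with hard departure times. Gerding et al. [15] give truthful heuristics for V2G car parks. Bitar and Xu [16] combine deadline-dependent prices with earliest-deadline-first service, an architecture that STAY shares. Their consumers are infinitesimal, have hard deadlines, and report simultaneously.

Gaps between online algorithms and truthful mechanisms are known in other settings. Lavi and Nisan [5] and Feldman et al. [6] prove strong impossibility results for deterministic welfare maximization. Babaioff et al. [7] prove a doubly logarithmic lower bound for randomized auctions with unknown supply. Closest in spirit, Feldman, Fiat, and Roytman [8] show that dynamic posted prices have makespan ratio $\Omega(m)$ on $m$ unrelated machines, while online algorithms achieve $O(\log m)$. Theorem 5 concerns the sum of costs, which can be minimized truthfully offline. It also covers randomized mechanisms that are not posted prices.

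Several of our tools are borrowed. Paying a multiple of the marginal value follows the cost-scaled greedy rule of Nikolakaki et al. [17] and its posted-price form by Deng et al. [18], where each seller has one private cost. Theorem 4(b) combines that idea with the reservation price of [2]. The memory update uses weight doubling as in Clarkson [19], with a decay in the spirit of Herbster and Warmuth [20]. To our knowledge, the pricing of shadows, the lower bound of Theorem 5, and the resulting exponent $2/3$ are new.

## 7 Conclusion and Future Work

Under fast discharging and over long horizons, private soft deadlines raise the optimal competitive ratio of truthful V2G procurement from $\Theta(\theta^{1/2})$ to $\Theta(\theta^{2/3})$. Deterministic prices on exit times attain this order, whereas fixing discharging slots on arrival costs $\Theta(\theta)$. These are worst-case growth rates. We have not optimized the constants or evaluated STAY on traces.

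Two questions remain. For mechanisms that are not prompt, our lower bound uses a flat late fee, so adaptive release might help when all penalties are convex. It is also open whether the exponent $2/3$ can be kept when owners may delay their arrival or hide part of their energy.
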